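# A Short Proof of the Approximation Scheme for Multigraph Edge Coloring

Claude

*Autonomous unpublished manuscript*

**Abstract**

An edge coloring of a loopless multigraph partitions its edges into matchings, and one wants as few matchings as possible. Sanders and Steurer showed that $\mathrm{opt}+\sqrt{4.5\,\mathrm{opt}}$ colors can be achieved in time polynomial in the number of nodes and the logarithm of the largest edge multiplicity. We give a short, self-contained proof with the slightly better bound $\mathrm{opt}+2\sqrt{\Delta}$, where $\Delta\le\mathrm{opt}$ is the maximum degree. This is at most $(1+\epsilon)\mathrm{opt}+1/\epsilon$ for every $\epsilon>0$. We also recover their faster algorithm for constant $\epsilon$. The proof handles one uncolored edge at a time and needs a single recoloring lemma, which swaps colors on at most two alternating paths.

## 1 Introduction

Let $G=(V,E)$ be a loopless multigraph with $n\ge2$ nodes and maximum edge multiplicity $\mu$. Its *chromatic index* $\chi'$ is the least number of colors for the edges such that every color class is a matching. A matching has at most one edge at each node and at most $\lfloor |S|/2\rfloor$ edges in the set $E(S)$ of edges inside a node set $S$. Therefore

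$$\chi'\ \ge\ \Delta:=\max_{v\in V}\deg(v),\tag{1.1}$$

$$\chi'\ \ge\ \Gamma:=\max_{S\subseteq V,\ |S|\ge2}\frac{|E(S)|}{\lfloor |S|/2\rfloor}.\tag{1.2}$$

We put $\widetilde\chi':=\max(\Delta,\Gamma)$. By Edmonds' theorem [5] this is the fractional chromatic index, but we will not need that fact.

Computing $\chi'$ is NP-hard [7]. Sanders and Steurer [12] found an asymptotic approximation scheme for it. Their main result is an algorithm that uses at most $\widetilde\chi'+\sqrt{4.5\widetilde\chi'}$ colors in time $\mathrm{poly}(n,\log\mu)$. For constant $\epsilon>0$ they also achieve $\max\{\lfloor(1+\epsilon)\Delta\rfloor+1/\epsilon,\ \widetilde\chi'+3/\epsilon\}$ colors in time $\mathcal O(|E|(n+\Delta))$. We prove both statements with the same running times, replacing $\sqrt{4.5\widetilde\chi'}$ by $2\sqrt\Delta$ and $3/\epsilon$ by $2/\epsilon$.

The proof in [12] balances the multiplicities of uncolored edges with a potential function. It uses two kinds of orbits, each with its own recoloring procedure, and a further procedure that recolors while an orbit grows. The remaining edges are colored by Vizing's theorem [15]. None of these components is needed here.

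Our starting point is that an uncolored edge can be colored once its two ends miss a common color. We grow a node set around the edge without recoloring anything. With each new node we *freeze* up to two colors, chosen so that a free color missing twice in the enlarged set can be traded for one missing twice in the previous set. The trade alters no color that was frozen earlier. Hence the earlier choices remain valid automatically, and a plain induction leads back to the uncolored edge.

Section 2 gives this argument and the resulting pseudopolynomial algorithms. Section 3 treats multiplicities written in binary, and Section 4 concludes.

**Related Work** Kahn [9] proved $\chi'\le(1+o(1))\widetilde\chi'$ by probabilistic methods, and Plantholt [11] obtained a logarithmic additive term. Scheide [13] and, independently, Chen, Yu and Zang [4] proved $\chi'\le\max\{\Delta+\sqrt{\Delta/2},\lceil\Gamma\rceil\}$. See also [1, 6]. The Goldberg–Seymour conjecture $\chi'\le\max\{\Delta+1,\lceil\Gamma\rceil\}$ was proved by Chen, Jing and Zang [3]. Jing [8] and Chen, Hao, Yu and Zang [2] gave algorithms for it that are polynomial in $n$ and $|E|$. These bounds are asymptotically stronger than ours, so our contribution is the proof. The arguments in [1, 2, 3, 4, 8, 13] begin with Tashkinov's theorem [14], which is itself proved by an intricate induction, and then build on it. We use no external result.

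Several of our ingredients are borrowed. From [12] we take the idea of spending two fresh colors per node, the use of a dense set to justify a new color, and the halving of multiplicities with a compressed list of colors. Growing along an edge whose color is missing in the current set is the rule of Kierstead [10] and Tashkinov [14]. Our other way of growing is related to the connecting edges of [4] and the nonexit edges of [2]. The first swap in Lemma 2.1 is the familiar one from proofs of Vizing's theorem. The simplification comes from Definition 2.1, which covers both ways of growing by one condition on two color classes, and from keeping those classes fixed.

## 2 A Pseudopolynomial Algorithm

We fix an integer $t\ge0$ and work with at least $\Delta+2t$ colors. To color one more edge, we build a *tower* of at most $t+1$ nested node sets around it and look for a *clash*, that is, a free color missing at two nodes of one of these sets. Section 2.2 shows that a clash can be moved to the bottom of the tower, where it colors the edge. Section 2.3 shows that a tower without a clash can be grown unless $\Gamma$ is large, and that with enough colors a tower of height $t$ must have a clash. Section 2.4 chooses $t$.

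### 2.1 Notation

A *coloring* is a proper coloring of some of the edges with colors $1,\dots,q$. A node *misses* a color if none of its edges has that color. We write $k:=q-\Delta$, so every node misses at least $k$ colors.

The edges colored $a$ or $b$ form the *$a,b$-subgraph* on the node set $V$. Its components are paths, possibly single nodes, and even cycles. We allow $a=b$. If $w$ misses $a$ or $b$, its component is a path with end $w$, the *$a,b$-path from $w$*. To *shift* this path is to exchange $a$ and $b$ on it. A shift keeps the coloring proper and changes missing colors only at the ends of the path. An edge *leaves* a node set $S$ if exactly one of its ends is in $S$.

Throughout Sections 2.2 and 2.3 we fix a coloring $\tau$ and an uncolored edge $e$ with ends $x$ and $y$. Each of $x$ and $y$ misses at least $k+1$ colors.

### 2.2 Towers and Clashes

**Definition 2.1. (Link & Tower)** *Let $S$ be a set of nodes and $F$ a set of colors. A* link *of $(S,F)$ consists of an edge $f$ joining a node $w\in S$ to a node $v\notin S$, a node $u\in S$, and colors $a,b\notin F$, possibly equal, such that under $\tau$*

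*a) $f$ is colored $a$ or $b$, and $u$ misses $a$;*

*b) $u$ and $w$ lie in different components of the $a,b$-subgraph with $f$ deleted.*

*A* tower *of height $h$ is a sequence $(S_0,F_0),\dots,(S_h,F_h)$ with $S_0=\{x,y\}$, $F_0=\emptyset$ and*

$$S_j=S_{j-1}\cup\{v_j\},\qquad F_j=F_{j-1}\cup\{a_j,b_j\}\qquad(1\le j\le h),$$

*where $f_j,w_j,v_j,u_j,a_j,b_j$ form a link of $(S_{j-1},F_{j-1})$. At level $j$, the colors in $F_j$ are* frozen *and the others are* free.

**Definition 2.2. (Clash)** *Let $\sigma$ be a coloring of the same edges as $\tau$. It is a* clash at level $j$ *if every color of $F_j$ has the same class under $\sigma$ as under $\tau$, and some color outside $F_j$ is missing under $\sigma$ at two distinct nodes of $S_j$.*

A clash at level $0$ allows us to color $e$. For $j\ge1$ we have $|F_j|\le2j$, and one color of $F_j$ appears on $f_j$. So in any coloring with the same $F_j$-classes as $\tau$,

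$$\text{each end of } f_j \text{ misses at least } k-2j+1 \text{ colors outside } F_j.\tag{2.1}$$

The next lemma contains all the recoloring that we need.

**LEMMA 2.1. (DESCENT)** *Let $j\ge1$ and $k\ge2j$. A clash at level $j$ can be turned into a clash at level $j-1$ by at most two shifts and the recoloring of one edge.*

*Proof.* We drop the index $j$ from $f_j,w_j,v_j,u_j,a_j,b_j$. Let $d\notin F_j$ be missing at two nodes of $S_j$. If both lie in $S_{j-1}$, we are done. So let them be $v$ and $z\in S_{j-1}$.

First we arrange that $v$ and $w$ both miss $d$. Suppose $w$ does not miss $d$, so that $w,v,z$ are distinct. By (2.1), $w$ misses some $c\notin F_j$. Shift the $c,d$-path from $w$. Now $w$ misses $d$. The path has only one other end, so $z$ or $v$ still misses $d$. If $z$ does, then $z$ and $w$ give a clash at level $j-1$. Otherwise $v$ and $w$ both miss $d$, as desired.

Next, recolor $f$ with $d$. Since $c,d\notin\{a,b\}$, the $a,b$-subgraph is now that of $\tau$ with $f$ deleted. Thus $u$ misses $a$, and $w$ misses $a$ or $b$. If $w$ does not miss $a$, shift the $a,b$-path from $w$, which avoids $u$ by Definition 2.1b. Now the distinct nodes $u,w\in S_{j-1}$ both miss $a$. We have changed only colors among $a,b,c,d$, none of which is in $F_{j-1}$, so this is a clash at level $j-1$. ∎

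### 2.3 Growing Towers

**LEMMA 2.2. (GROWTH)** *Let $k\ge2j$ and suppose $\tau$ is not a clash at level $j$. Then we can find a link of $(S_j,F_j)$, or else $\Gamma>q-2j$.*

*Proof.* Put $S:=S_j$. At least $q-2j$ colors are free at level $j$. If each of them has $\lfloor|S|/2\rfloor$ edges inside $S$, then these edges together with $e$ show that $\Gamma>q-2j$.

Otherwise there are a free color $b$ and two nodes of $S$ that meet no $b$-edge inside $S$. They do not both miss $b$, since $\tau$ is not a clash. This leaves two cases.

1.) *One node $u$ misses $b$, and the other has a $b$-edge $f$ leaving $S$.* Take $a:=b$. Then $u$ is isolated in the $a,b$-subgraph, so we have a link.

2.) *Both nodes have $b$-edges leaving $S$.* Take $u:=x$. It misses more than $2j$ colors, so it misses a free color $a$. Let $P$ be the $a,b$-path from $u$. If $P$ ever steps from a node $v\notin S$ to a node $w\in S$, let $f$ be the edge of that step. Deleting $f$ separates $w$ from $u$, so we have a link. If $P$ makes no such step, it contains at most one edge leaving $S$. Then one of our two $b$-edges, say $f$, is not on $P$. Since $P$ is a whole component, the end $w\in S$ of $f$ is not on $P$ either. Again we have a link. ∎

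**LEMMA 2.3. (HEIGHT)** *If $k\ge\lfloor\Delta/(t+1)\rfloor+t$, then in every tower of height $t$ the coloring $\tau$ is a clash at some level.*

*Proof.* Suppose not, and let $M(v)$ be the set of colors missing at $v$ under $\tau$. Then the sets

$$M(x),\quad M(y),\quad M(v_1)\setminus F_1,\quad\dots,\quad M(v_t)\setminus F_t$$

are pairwise disjoint, because a color shared by one of them and an earlier one gives a clash at the level of the later set. By (2.1),

$$\Delta+k=q\ \ge\ 2(k+1)+\sum_{j=1}^t(k-2j+1)=k+(t+1)k-t^2+2 .$$

Hence $(t+1)k<\Delta+t^2$. But the hypothesis gives $(t+1)k\ge(\Delta-t)+t(t+1)=\Delta+t^2$. ∎

### 2.4 Algorithms

**PROPOSITION 2.1. (COMPLETING A COLORING)** *Let $t\ge0$ be an integer, and let a coloring with $q_0\ge\Delta+2t$ colors be given. Assume that*

$$q_0\ge\Delta+\lfloor\Delta/(t+1)\rfloor+t\qquad\text{or}\qquad t\ge n.\tag{2.2}$$

*Then we can compute a coloring of all edges with at most $\max\{q_0,\Gamma+2t\}$ colors. The computation has one round per uncolored edge, and each round applies each of Lemmas 2.1 and 2.2 at most $t$ times.*

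*Proof.* Let $\tau$ be the current coloring, with $q\ge q_0$ colors, and let $e$ be uncolored. Starting from $(S_0,F_0)$, do the following for $j=0,1,\dots$

- If $\tau$ is a clash at level $j$, apply Lemma 2.1 $j$ times and color $e$. This ends the round.
- Otherwise apply Lemma 2.2. If it yields a link, use it to build level $j+1$. If not, give $e$ a new color and end the round.

The second alternative cannot occur at $j=t$. This follows from Lemma 2.3 if the first condition in (2.2) holds, and from $|S_t|=t+2>n$ if the second holds. Thus $k\ge2t\ge2j$ throughout, as the lemmas require. A new color is added only when $\Gamma>q-2j$ for some $j\le t-1$, and then $q+1<\Gamma+2t$. ∎

To implement a round, we store for each node and color the incident edge of that color, if there is one. At each level we inspect the $q$ colors at no more than $t+2$ nodes and traverse a constant number of paths. A round therefore takes time

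$$\mathcal O\big((t+1)(n+(t+1)q)\big).\tag{2.3}$$

The table is set up in time $\mathcal O(nq)$ for the final value of $q$. Note also that $\Gamma\le3\Delta/2$, since $|E(S)|\le\Delta|S|/2$.

**THEOREM 2.1. (ALGORITHM I)** *For every constant $\epsilon>0$, the edges of a loopless multigraph can be colored with at most $\max\{\lfloor(1+\epsilon)\Delta\rfloor+1/\epsilon,\ \widetilde\chi'+2/\epsilon\}$ colors in time $\mathcal O(|E|(n+\Delta))$.*

*Proof.* We may assume $E\ne\emptyset$. Apply Proposition 2.1 to the empty coloring with

$$t:=\lfloor1/\epsilon\rfloor,\qquad q_0:=\Delta+t+\max\{\lfloor\epsilon\Delta\rfloor,t\}.$$

Condition (2.2) holds because $1/(t+1)<\epsilon$. Both $q_0$ and $\Gamma+2t$ are within the claimed bound. Since $t$ is constant and $q=\mathcal O(\Delta)$, each of the $|E|$ rounds takes time $\mathcal O(n+\Delta)$ by (2.3). The setup takes time $\mathcal O(n\Delta)$, and $\Delta\le|E|$. ∎

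**THEOREM 2.2. (ALGORITHM II)** *The edges of a loopless multigraph can be colored with at most $\widetilde\chi'+2\min\{\sqrt\Delta,n\}$ colors in time $\mathrm{poly}(n,\Delta)$. The algorithm may start from any coloring with at most $\widetilde\chi'$ colors, and then needs one round per uncolored edge.*

*Proof.* Put $t:=\min\{\lfloor\sqrt\Delta\rfloor,n\}$. If there are fewer than $\Delta+2t$ colors, add unused ones to reach this number. Then $\Delta+2t\le q_0\le\widetilde\chi'+2t$. If $t<n$, then $\Delta<(t+1)^2$ and so $\lfloor\Delta/(t+1)\rfloor\le t$. Hence (2.2) holds in either case, and Proposition 2.1 uses at most $\widetilde\chi'+2t$ colors. The time bound follows from (2.3) and $|E|\le n\Delta/2$. ∎

## 3 A Polynomial Algorithm

Now let $G$ be given by its edge multiplicities in binary. We represent a coloring by a list of *entries* $(N,m)$. Here $N$ is a matching of node pairs, and $m$ is the number of colors that the entry stands for, each having one edge on every pair in $N$. For each pair we also store the number of uncolored edges.

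**LEMMA 3.1.** *On a list with $L$ entries, a round of Algorithm II takes time $\mathrm{poly}(n,L,\log\mu)$ and adds $\mathcal O(n)$ entries.*

*Proof.* Whenever the round selects a color, we split that color off into an entry with $m=1$. At most $3t+1\le3n+1$ colors are selected: two per link, one for the clash found in $\tau$, and one more per descent. Only selected colors are frozen or altered, and at most one new color is added.

Every search asks for a free color that is missing at a given node, is missing at two nodes of $S_j$, or has fewer than $\lfloor|S_j|/2\rfloor$ edges inside $S_j$. These properties depend only on the matching of the color, so one scan of the list suffices. All numbers have $\mathcal O(\log(n\mu))$ bits. ∎

It remains to keep the number of rounds small. As in [12], we color a graph with halved multiplicities and take every color twice. This doubles the excess over $\widetilde\chi'$. However, the excess in Theorem 2.2 is at most $2n$, so we can afford to discard the surplus colors and color their edges again.

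**THEOREM 3.1. (POLYNOMIAL ALGORITHM)** *For a loopless multigraph given by its edge multiplicities, an edge coloring with at most $\widetilde\chi'+2\min\{\sqrt\Delta,n\}$ colors can be computed, as a list of entries, in time $\mathrm{poly}(n,\log\mu)$.*

*Proof.* (By induction on $\mu$.) For $\mu=0$ return the empty list. Otherwise let $G'$ arise from $G$ by replacing each multiplicity $m$ with $\lfloor m/2\rfloor$. By (1.1) and (1.2), $\widetilde\chi'(G')\le\widetilde\chi'(G)/2$. So the recursive call colors $G'$ with at most $\widetilde\chi'(G)/2+2n$ colors.

Replace every entry $(N,m)$ by $(N,2m)$. This gives a coloring of $G$ with at most $\widetilde\chi'(G)+4n$ colors and at most one uncolored edge per node pair. Delete $4n$ colors, or all colors if there are fewer, and uncolor their edges. At most $\widetilde\chi'(G)$ colors remain, and at most $\binom n2+4n\cdot n/2\le3n^2$ edges are uncolored. Algorithm II completes this coloring within the claimed number of colors in at most $3n^2$ rounds.

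The recursion has depth $\mathcal O(1+\log\mu)$. Doubling and deleting colors create no entries, and the unused colors added by Algorithm II form one entry. By Lemma 3.1, each recursive step thus adds $\mathcal O(n^3)$ entries. The list always has length $\mathcal O(n^3(1+\log\mu))$, and the total time is $\mathrm{poly}(n,\log\mu)$. ∎

Since $\Delta\le\widetilde\chi'\le\chi'$, the number of colors in Theorems 2.2 and 3.1 is at most

$$\widetilde\chi'+2\sqrt{\widetilde\chi'}\ \le\ \Big(1+\sqrt{4.5/\widetilde\chi'}\Big)\widetilde\chi'$$

whenever $G$ has an edge. This is the guarantee of [12]. Since $2\sqrt\Delta\le\epsilon\Delta+1/\epsilon$, it is also at most $(1+\epsilon)\chi'+1/\epsilon$ for all $\epsilon>0$ simultaneously.

## 4 Conclusion

All three algorithmic guarantees of Sanders and Steurer follow from one routine that colors a single edge. The routine builds a tower in a fixed coloring and then descends it with at most two shifts per level. It never needs to compute $\Gamma$.

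The price of freezing colors is the term $2t$ added to $\Gamma$: Lemma 2.2 learns nothing about how many edges a frozen color has inside $S_j$. The methods based on Tashkinov trees avoid this loss. It would be interesting to know whether an equally short argument gives $\chi'\le\max\{\Delta+\mathcal O(\sqrt\Delta),\lceil\Gamma\rceil\}$.
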